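# NONPARAMETRIC ESTIMATION OF CONTINUOUS FUNCTIONS WITH $k$ SMOOTH PIECES

Claude

*Autonomous unpublished manuscript*

A continuous regression function of $d$ variables is assumed to agree at each point with one of $k$ unknown functions of Hölder smoothness $s>1$. Nothing is assumed about the set on which its gradient jumps. For Gaussian errors, a random design with density bounded above and below, and loss measured away from the boundary, the minimax rate is found up to constants in the uniform norm and up to a factor $n^{o(1)}$ in every $L_p$. When $s\ge2$ and $2\le k\le d+2$, the uniform rate is $(\log n/n)^{2/(d+k+2)}$, so an additional piece costs as much as an additional variable.

*AMS 2020 Subject Classification:* Primary 62G08; Secondary 62C20, 14P10.

*Key words and phrases:* Kink, minimax rate, nonparametric regression, piecewise smooth function, semialgebraic set.

**1. Introduction.** How accurately can a regression function be recovered when its first derivative jumps at unknown places? Eubank and Speckman (1994) studied a single jump of fixed nonzero size, and estimated its location at the rate $n^{-2/5}$ and its size at the rate $n^{-1/5}$. Unlike Müller (1992), they let the second derivative jump as well, so their curve is simply a continuous function assembled from two unrelated smooth ones. This article allows any number of variables and pieces, drops all conditions on the jumps, and determines the minimax risk for the function itself.

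The observations are

$$z_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $t_i$ are independent draws from a density on $I=[0,1]^d$ that is bounded away from zero and infinity. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the design.

Fix $s>1$, $L>0$ and $k\ge2$. Call $f:\mathbb R^d\to\mathbb R$ a *piece* if $f$ and its partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal G_k$ consist of the continuous $g$ for which there are pieces $f_1,\dots,f_k$ with

$$g(x)\in\{f_1(x),\dots,f_k(x)\},\qquad x\in I.$$

These are the continuous selections of nonsmooth analysis (Scholtes, 2012). Their creases may cross, fade out or accumulate, and a piece may be used on infinitely many regions. The Eubank–Speckman model falls under $d=1$, $k=s=2$. All norms $\|\cdot\|_p$ are taken over a fixed closed cube $\Omega$ in the interior of $I$.

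For $s\ge2$ and $k\le d+2$ we show that

$$\inf_{\tilde g}\sup_{g\in\mathcal G_k}E\|\tilde g-g\|_\infty\asymp(\log n/n)^{2/(d+k+2)}.$$

Thus smoothness beyond two derivatives is of no help in this norm, and each new piece slows the rate until the Lipschitz rate is reached at $k=d+2$. We also find the minimax exponent for every $s>1$, $d$, $k$ and $p$. It equals the classical $s/(2s+d)$ of Stone (1982) for small $p$, and it has two elbows when $s>2$ and $3\le k\le d+1$.

The univariate theory of kink location was developed further by Goldenshluger, Tsybakov and Zeevi (2006) and Cheng and Raimondo (2008). In several variables, Korostelev and Tsybakov (1993), Imaizumi and Fukumizu (2019) and Liu, Cheng and Liao (2024) obtain $L_2$ rates for piecewise smooth functions. They let $g$ itself jump but restrict the boundaries between pieces. Levin (2024) fits maxima and minima of smooth functions numerically. For such formulas the $L_2$ exponent follows from covering bounds like those of Lauer (2017), and it does not involve $k$.

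Closest in spirit is the work of Shen, Han and Han (2022) on univariate splines with free knots. There a factor $\log\log n$ in the $L_2$ risk becomes $\log n$ once there are enough pieces to form a spike. Here a related mechanism changes the power of $n$, once for each dimension. A single elbow in $p$ is familiar from Sobolev classes (Nemirovski, 2000). We know of no published result giving the dependence of the exponent on $k$, or the second elbow, for the present model.

**2. Multiscale Residuals and Estimation of the Regression Function.** A set is *semialgebraic of complexity at most* $\kappa$ if it is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. We use the following standard facts (van den Dries, 1998). Bounded complexity is preserved by first-order definitions. A set of bounded complexity has boundedly many connected components, each of bounded complexity. Sets of bounded complexity form a Vapnik–Chervonenkis class.

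Let $\mathcal A$ be the class of semialgebraic subsets of $I$ of complexity at most $\kappa$, where $\kappa=\kappa(s,d,k)$ is large enough to include the sets in the proof of Lemma 2. With $n_A$ the number of design points in $A$, put

$$\mathcal T(f)=\max_{A\in\mathcal A,\ n_A>0}\ n_A^{-1/2}\Big|\sum_{t_i\in A}\{z_i-f(t_i)\}\Big|.$$

The estimator $\hat g$ is the first member of a fixed, uniformly dense sequence in $\mathcal G_k$ that satisfies $\mathcal T(\hat g)\le\inf_{\mathcal G_k}\mathcal T+1$. Minimizing residual sums over all scales is an idea of Nemirovski (see Nemirovski, 2000). Our windows may in addition be thin and curved.

Say that $g_1,g_2\in\mathcal G_k$ are *$\delta$-close* if

$$v^2|A|\le\delta^2\quad\text{whenever $A\in\mathcal A$ is connected and $|g_1-g_2|\ge v>0$ on $A$}, \tag{2}$$

where $|A|$ is Lebesgue measure. Lemma 1 shows that $\hat g$ and $g$ are $\delta$-close with $\delta^2\asymp\log n/n$. What remains is a geometric question: how thin can the region be on which two members of $\mathcal G_k$ differ?

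The extremal shapes are easy to describe. Write $x=(x',x'',x''')\in\mathbb R^j\times\mathbb R^i\times\mathbb R^m$, where $j+i+m=d$. Let $\chi$ be smooth and supported in the unit ball of $\mathbb R^m$, with $0\le\chi\le\chi(0)=1$, and consider

$$\big[v\chi(v^{-1/s}x''')-|x''|^2-\max\{x_1,\dots,x_j,-x_1-\dots-x_j\}\big]_+ . \tag{3}$$

The maximum is read as $0$ if $j=0$, and $\chi$ as $1$ if $m=0$. This function uses $j+2$ smooth functions and has height $v$. Its width is of order $v$ in $j$ directions, $v^{1/2}$ in $i$ directions and $v^{1/s}$ in the others. The difficulty is to show that nothing worse occurs, although $g_1-g_2$ is built from $k^2$ smooth functions rather than $k$.

**3. The Main Results.** Put

$$J=\min(k-2,d),\qquad \lambda=J+\frac{d-J}{\min(s,2)},$$

$$r(p)=\min\left\{\frac{s}{2s+d},\ \ \frac{1+J/p}{2+J+(d-J)/s},\ \ \frac{1+\lambda/p}{2+\lambda}\right\}. \tag{4}$$

The positive constants $c$ and $C$ may depend on $s,d,k,L,\Omega,\sigma$ and the design bounds, and on $p$ and $\epsilon$ where these appear.

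**THEOREM 1.** *Let $g_1,g_2\in\mathcal G_k$ be $\delta$-close, $0<\delta\le1$. Then*

$$\|g_1-g_2\|_\infty\le C\delta^{2/(2+\lambda)},$$

*and for $1\le p<\infty$ and every $\epsilon>0$,*

$$\|g_1-g_2\|_p\le C\delta^{2r(p)-\epsilon}.$$

Section 4 contains the proof.

**THEOREM 2.** *Under model (1), for $s>1$, $k\ge2$ and $n\ge2$,*

$$\inf_{\tilde g}\sup_{g\in\mathcal G_k}E\|\tilde g-g\|_\infty\asymp(\log n/n)^{1/(2+\lambda)}.$$

*For $1\le p<\infty$ and every $\epsilon>0$,*

$$cn^{-r(p)}\le\inf_{\tilde g}\sup_{g\in\mathcal G_k}E\|\tilde g-g\|_p\le Cn^{-r(p)+\epsilon}.$$

*The infima are over all estimators, and $\hat g$ attains all the upper bounds.*

REMARK 1. Let

$$p_1=\frac{2s+d}{s-1},\qquad p_2=\frac{2s+d+J}{s-2},$$

with $p_2=\infty$ if $s\le2$. The minimum in (4) is attained by the first term for $p\le p_1$, by the second for $p_1\le p\le p_2$, and by the third for $p\ge p_2$. The hardest functions are, in turn, smooth oscillations, sharp ridges of varying height, and isolated spikes. For example, when $d=2$ and $k=s=3$, the exponent is $3/8$ up to $p=4$, then $3(1+1/p)/10$ up to $p=9$, and then $(2+3/p)/7$. The first elbow disappears when $k=2$ and the second when $k\ge d+2$.

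PROOF OF THEOREM 2. Apply Theorem 1 on the event in Lemma 1. The complement has probability $O(1/n)$ and the loss is bounded, so the upper bounds follow. The lower bounds are in Lemma 10. ∎

Members of $\mathcal G_k$ are Lipschitz, so their gradients exist almost everywhere. An $L_p$ error in the gradient measures both wrong slopes and misplaced creases.

**THEOREM 3.** *Under model (1), let $s>1$, $k\ge3$, $1\le p<\infty$ and*

$$r'(p)=\min\left\{\frac{s-1}{2s+d},\ \frac{s}{p(3s+d-1)}\right\}.$$

*The minimax $L_p$ risk for $\nabla g$ over $\mathcal G_k$ is at least $cn^{-r'(p)}$. The maximal risk of $\nabla\hat g$ is at most $Cn^{-r'(p)+\epsilon}$ for every $\epsilon>0$.*

This is also proved in Section 4.

REMARK 2. The interior loss and the random design both matter. At a corner of $I$, the function $(v-x_1-\dots-x_d)_+$ uses two pieces and has support of volume of order $v^d$. On a regular grid, a three-piece ridge of height $cn^{-1/d}$ can miss every design point.

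REMARK 3. We have not determined the subpolynomial factors for finite $p$, nor the gradient rate for $k=2$. The estimator uses $s$, $L$ and $k$, and no claim is made about its computational cost.

**4. Proofs of Main Results.** One elementary fact is used repeatedly. If a continuous function on a connected set takes values $a<b$, then any intervals covering the part of its range in $[a,b]$ have total length at least $b-a$. We call this the *interval principle*. Applied on segments, it shows that members of $\mathcal G_k$ are uniformly Lipschitz.

**LEMMA 1.** *With probability at least $1-C/n$, uniformly over $g\in\mathcal G_k$, the functions $\hat g$ and $g$ are $\delta$-close with $\delta^2=C\log n/n$.*

PROOF. The class $\mathcal A$ picks out at most $Cn^{C}$ subsets of any $2n$ points. A Gaussian union bound therefore gives $\mathcal T(g)\le C\sqrt{\log n}$ with the stated probability. Let $P$ be the design law. Vapnik's inequality (Anthony and Shawe-Taylor, 1993) bounds the probability that $P(A)-n_A/n>\eta\sqrt{P(A)}$ for some $A\in\mathcal A$ by $Cn^Ce^{-n\eta^2/4}$. So we may also assume that $n_A\ge cn|A|$ whenever $|A|\ge C\log n/n$.

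If $A$ is connected and $|\hat g-g|\ge v$ on $A$, the difference has constant sign there. Hence $v\sqrt{n_A}\le2\mathcal T(g)+1$, which gives (2) when $|A|\ge C\log n/n$. For smaller sets use $v\le2L$. ∎

From here through Lemma 9, $g_1$ and $g_2$ are $\delta$-close, with pieces $f_1,\dots,f_k$ and $f_{k+1},\dots,f_{2k}$, and $D=g_1-g_2$. For the $M=\binom{2k}2$ pairs $\alpha=(i,j)$, $i<j$, put $\varphi_\alpha=f_i-f_j$. At each point $D$ equals one of the $k^2$ functions $\varphi_{ij}$ with $i\le k<j$. Dividing by a constant, we assume $|\varphi_\alpha|\le1$. Fix a closed cube $\Omega'$ in the interior of $I$ whose interior contains $\Omega$.

**LEMMA 2.** *For $0<v\le1$ and any ball $B$ of radius $\varrho$,*

$$|\{x\in B\cap I:|D(x)|\ge v\}|\le C(1+\varrho v^{-1/s})^d\,\delta^2/v^2 .$$

PROOF. Let $\eta=1/(8k^2)$. By covering, it suffices to take $\varrho=cv^{1/s}$, so that each $\varphi_\alpha$ is within $\eta v$ of its Taylor polynomial on $B$. Divide $\mathbb R$ into the two rays $|u|>2v$ and $4/\eta$ intervals of length $\eta v$. Partition $B\cap I$ according to which of these contains the value of each polynomial, and take connected components. This gives boundedly many members of $\mathcal A$.

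On each of them, every $\varphi_\alpha$ either avoids $[-v,v]$ or stays in an interval of length $3\eta v$. Since $3k^2\eta<1/2$, the interval principle shows that $|D|\ge v/2$ throughout any component that meets $\{|D|\ge v\}$. Now apply (2). ∎

The number of pieces enters through the following maximum principle. Its constant does not depend on the slopes of the affine functions.

**LEMMA 3.** *Let $u_1,u_2$ be continuous on $\{x\in\mathbb R^{k-1}:|x|\le3\}$. Suppose that for each $i$ there are $k$ affine functions such that $u_i$ is at every point within $\eta$ of one of them. If $|u_1-u_2|\le\eta$ for $1\le|x|\le3$, then $|u_1(0)-u_2(0)|\le C_1\eta$, where $C_1\ge1$ depends only on $k$.*

PROOF. Let $\mathcal K_a=\{(x,\tau)\in\mathbb R^k:|x|\le a\tau\}$, and call $\tau$ the height. On $\mathcal K_3$ define $\bar u_i(x,\tau)=\tau u_i(x/\tau)$, with $\bar u_i(0)=0$. Then $|\bar u_1-\bar u_2|\le\eta\tau$ on $\mathcal K_3\setminus\mathcal K_1$.

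The affine functions for $u_i$ become $k$ linear forms on $\mathbb R^k$. These take a common value $c_i$ at some unit vector $e_i$, which we choose to have nonnegative height. By the interval principle,

$$|\bar u_i(Y)-\bar u_i(Y-ae_i)-ac_i|\le2k\eta\tau \tag{5}$$

whenever $Y$ and $Y-ae_i$ lie in $\mathcal K_3$ and have heights at most $\tau$.

Take $X=(x,1)$, with $|x|<1$, not parallel to $e_1$. Let $\bar a$ be the largest $a$ with $X-ae_1\in\mathcal K_2$. For $0\le a\le\bar a$, let $b(a)$ be the largest $b$ with $X-ae_1-be_2\in\mathcal K_2$, and put

$$Y(a)=X-ae_1-b(a)e_2,\qquad q(a)=\bar u_2(Y(a))+ac_1+b(a)c_2 .$$

The point $Y(a)$ lies on $\partial\mathcal K_2$ and has height $\tau(a)\le1$. Both $\bar a$ and $b(a)$ lie in $[0,4]$. The function $b$ is concave and upper semicontinuous, hence continuous, and so $q$ is continuous.

Suppose $0<a'-a\le\tau(a)/5$. Then $Y(a)$ and $Z=Y(a)-(a'-a)e_1$ both lie in $\mathcal K_3\setminus\mathcal K_1$, and $Z-Y(a')=\{b(a')-b(a)\}e_2$. Apply (5) with $i=1$ from $Y(a)$ to $Z$, and with $i=2$ from $Z$ to $Y(a')$. This gives

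$$|q(a')-q(a)|\le C\eta\{\tau(a)+\tau(a')\}.$$

A closed interval on which $\tau>0$ can be crossed in finitely many steps of length $\tau(a)/5$, the last perhaps shorter. The heights encountered sum to at most $5\bar a+2\le22$, so $q$ changes by at most $C\eta$. Moreover $\tau$ vanishes at most once, since two zeros would make $e_1$, $e_2$ and $X$ parallel. By continuity, $|q(\bar a)-q(0)|\le C\eta$.

Finally, (5) gives $q(0)=\bar u_2(X)+O(\eta)$. As $X-\bar ae_1\in\partial\mathcal K_2$, it also gives

$$q(\bar a)=\bar u_2(X-\bar ae_1)+\bar ac_1+O(\eta)=\bar u_1(X)+O(\eta).$$

Let $x\to0$. ∎

**LEMMA 4.** *$|D(x)|^{2+\lambda}\le C\delta^2$ for every $x\in\Omega'$.*

PROOF. Let $v=|D(x)|>0$. If $k\ge d+2$, then $\lambda=d$. In this case $|D|\ge v/2$ on a ball of radius $cv$, and Lemma 2 applies.

Suppose $k\le d+1$. Put $u=v/(2C_1)$ and $\varrho=cv^{1/\min(s,2)}$. For small $c$, the ball $B(x,2\varrho)$ lies in $I$ and all pieces are within $u/(16k^2)$ of their tangent planes on it. Carry out the partition in Lemma 2 on $B(x,\varrho)$, at level $u$ and with these affine approximations. It covers $\{|D|\ge u\}\cap B(x,\varrho)$ by at most $n_0=n_0(k)$ convex sets, on each of which $|D|\ge u/2$.

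Assume that each of these sets lies within $\gamma\varrho$ of an affine subspace of dimension $d-k+1$. By a random choice and a union bound, some $(k-1)$-dimensional plane through $x$ makes an angle of at least $c(d,k)$ with all these subspaces. Each convex set then meets the plane in a set of diameter at most $C\gamma\varrho$. If $\gamma=\gamma(d,k)$ is small, each such intersection meets at most two of the shells

$$3^{-i-1}\varrho\le|t-x|\le3^{-i}\varrho,\qquad i=0,\dots,2n_0 .$$

Thus $|D|<u$ on one of these shells within the plane. After rescaling, Lemma 3 gives $v\le C_1u=v/2$, a contradiction.

So one of the convex sets is not within $\gamma\varrho$ of any affine subspace of dimension $d-J-1$. Choosing vertices successively, we find in it a $(d-J)$-dimensional simplex of volume at least $c\varrho^{d-J}$. Thicken the simplex by $cv$ in the $J$ normal directions. Since $D$ is Lipschitz, $|D|\ge u/4$ on the resulting set, which has measure at least $cv^\lambda$. Lemma 2 completes the proof. ∎

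For finite $p$ we must also count the places where $D$ is large. The next three lemmas are tools for this. The method of replacing a smooth map by Taylor polynomials and covering the resulting semialgebraic sets is Yomdin's, and the count of grid cubes in Lemma 5 goes back to Vitushkin (see Yomdin and Comte, 2004).

We need the Yomdin–Gromov lemma in the cellular form proved by Binyamini and Novikov (2021):

> A semialgebraic subset of $(0,1)^q$ is the union of the images of finitely many semialgebraic $C^2$ maps $\Theta$. Each is defined on a product of $q$ factors $(0,1)$ or $\{0\}$ and has $C^2$ norm at most one. The coordinate $\Theta_i$ depends only on $t_1,\dots,t_i$ and is strictly increasing in $t_i$.

For sets of bounded complexity, the number and complexity of the maps are bounded. To see this, apply the statement to a whole semialgebraic family with its parameters listed first, and then fix the parameters.

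Let $R\ge1$ and $X\subset\mathbb R^d\times\mathbb R^e$. An *$m$-patch centered at* $z\in X$ is a $C^2$ map $\psi$ from the unit ball of $\mathbb R^m$ into $X$, with $\psi(0)=z$ and first and second derivatives bounded by $C$, whose $\mathbb R^d$ component satisfies

$$|\psi_1(\xi)-\psi_1(\xi')|\ge cR^{-2d}|\xi-\xi'| .$$

**LEMMA 5.** *Let $X$ be a bounded semialgebraic set and $1\le m\le d$. There is a set $\Sigma\subset\mathbb R^d$, covered by $CR^{m-1}$ cubes of side $1/R$, such that every point of $X$ not lying over $\Sigma$ is the center of an $m$-patch. The constants depend only on $d$, $e$ and bounds for the size and complexity of $X$.*

PROOF. For each set $\iota$ of $m$ coordinates of $\mathbb R^d$, parametrize $X$ with these coordinates listed first. For each map $\Theta$, the block $\Theta_\iota$ depends only on $t'=(t_1,\dots,t_m)$. Call $t'$ bad if one of its factors is $\{0\}$, if it is within $\eta$ of the boundary of $(0,1)^m$, or if $|\det\Theta_\iota'(t')|\le\eta$. Let $\Delta_\iota$ be the union of the images of the bad points under the maps $\Theta_\iota$. By the area formula, $|\Delta_\iota|\le C\eta$. Put

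$$\Sigma=\{x:x_\iota\in\Delta_\iota\text{ for every }\iota\},\qquad \eta=cR^{-m}.$$

This set is bounded and has bounded complexity.

A point of $X$ not over $\Sigma$ equals $\Theta(t',t'')$, for some $\iota$ and $\Theta$, with $t'$ not bad. The least singular value of $\Theta_\iota'(t')$ is then at least $c\eta$. By the bound on second derivatives, $\psi(\xi)=\Theta(t'+c'\eta\xi,t'')$ satisfies $|\psi_1(\xi)-\psi_1(\xi')|\ge c\eta^2|\xi-\xi'|$ if $c'$ is small. It is therefore an $m$-patch.

We may assume $\sum_\iota R^m|\Delta_\iota|<1$. Then some translate of the grid of mesh $1/R$ has no face of codimension $m$ or more that meets $\Sigma$. For each closed grid cube meeting $\Sigma$, take a face of least dimension that meets $\Sigma$, possibly the cube itself. The relative boundary of this face misses $\Sigma$, so the face contains a whole component of the intersection of $\Sigma$ with its affine hull. There are $O(R^{m-1})$ such hulls, each with $O(1)$ components, and each face belongs to at most $2^d$ cubes. ∎

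Now fix an integer $T>2d$. For small $h$ put $R=h^{-1/T}$, and call the numbers $R^ih$, $1\le i\le T-2d$, the *scales*. They lie between $Rh$ and $R^{-2d}$. Suppose that for each scale $\ell$ and each cube $Q$ in the grid of mesh $\ell$ we are given a set $X_Q$ as in Lemma 5, with uniform bounds. Its $\mathbb R^d$ component is read as $(x-x_Q)/\ell$, where $x_Q$ is the center of $Q$. Constants may depend on $T$.

**LEMMA 6.** *Let a nonempty set $E\subset I$ meet $\phi h^{-d}$ cubes of the grid of mesh $h$. There are $y\in E$ and $\ell_1\le\dots\le\ell_d$ such that*

$$\phi\le CR^{2d^2}\prod_{m=1}^d(h/\ell_m) \tag{6}$$

*and the following holds for each $m$. Either $\ell_m=1$, or $\ell_m$ is a scale and every point of $X_Q$ over $B(y,h)$ is the center of an $m$-patch, where $Q$ is the cube of mesh $\ell_m$ containing $y$.*

PROOF. Let $Q$ be the cube of mesh $R^ih$ containing $y$. Define $m_i(y)$ as the largest $m$ for which $B(y,h)$ misses the exceptional set that Lemma 5 assigns to $X_Q$ and $m$, or as $0$ if there is none. The points of $Q$ with $m_i(y)=m$ meet at most $CR^m$ cubes of mesh $R^{i-1}h$. This is trivial for $m=d$, and otherwise these points are within $h$ of the exceptional set for $m+1$.

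Multiplying over the scales, the points with a given sequence $(m_i)$ meet at most $Ch^{-d}R^{-\sum_i(d-m_i)}$ cubes of mesh $h$. There are boundedly many sequences, so $\phi\le CR^{-\sum_i(d-m_i(y))}$ for some $y\in E$.

Let $\ell_m$ be the least scale $R^ih$ with $m_i(y)\ge m$, or $1$ if there is none. A patch restricts to patches of lower dimension, so the patch property holds. Inequality (6) follows from $\sum_i(d-m_i)=\sum_m\#\{i:m_i<m\}$ and $R^{\#\{i:m_i<m\}}\ge R^{-2d}\ell_m/h$. ∎

Given $K\ge1$, an *$m$-disc of radius $W$ centered at $x$* is a map $\gamma$ from the closed ball of radius $W$ in $\mathbb R^m$ into $\mathbb R^d$, with $\gamma(0)=x$ and

$$K^{-1}|\xi-\xi'|\le|\gamma(\xi)-\gamma(\xi')|\le|\xi-\xi'| .$$

By rescaling, a constant factor in the radius can be absorbed into $K$.

**LEMMA 7.** *Let $A_0,\dots,A_d\subset\mathbb R^d$, with $A_0$ nonempty, and let $W_1\ge\dots\ge W_d>0$. If every point of $A_{m-1}$ is the center of an $m$-disc of radius $W_m$ in $A_m$, then $A_d$ contains a compact set of measure at least $cK^{-d^2}W_1\cdots W_d$.*

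PROOF. Take $3W_m$-separated points in $A_{m-1}$. Their discs are at least $W_m$ apart. For $m<d$, each disc contains at least $c\{W_m/(KW_{m+1})\}^m$ points that are $W_{m+1}$-separated, and a fixed fraction of all the points so obtained are $3W_{m+1}$-separated. Start with one point and iterate. The final discs are disjoint and each has measure at least $c(W_d/K)^d$. The product of these factors telescopes. ∎

We return to $D$. Fix a large integer $N$, on which constants may depend, and put

$$\Phi=|D|^N\prod_\alpha(|D|+|\varphi_\alpha|).$$

Call $y\in\Omega'$ a *peak* if $D(y)\ne0$ and $\Phi\le2\Phi(y)$ on $B(y,|D(y)|^{1/s})$. We take $\delta$ small. By Lemma 4, $|D|$ is then small on $\Omega'$ and these balls lie in $I$.

Consider a peak with $v\le|D(y)|<2v$, and put $h=v^{1/s}$. Choose $U_\alpha\in\{v,2v,4v,\dots\}$ with $U_\alpha\le v+|\varphi_\alpha(y)|<2U_\alpha$, and define

$$G=(v\varphi_\alpha/U_\alpha)_\alpha:\mathbb R^d\to\mathbb R^M .$$

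This map has bounded Hölder norm of order $s$, and $|G(y)|\le Cv$. Also

$$\Phi\le Cv^N\prod_\alpha U_\alpha\quad\text{on }B(y,h). \tag{7}$$

Let $S(a)$ be the set of points joined to $y$ by a path along which $|x-y|\le ah$ and $|G(x)-G(y)|\le av$. Put $a_0=1/(100k^2)$. On any connected subset of $I$ that contains $y$ and on which $|G-G(y)|\le2a_0v$, we have

$$|D|\ge v/2,\qquad U_\alpha/2\le v+|\varphi_\alpha|\le3U_\alpha . \tag{8}$$

Indeed, $\varphi_\alpha$ moves by at most $2a_0U_\alpha$, which gives the second assertion. If $\varphi_\alpha$ enters $[-v,v]$, it follows that $U_\alpha\le4v$, so its range has length at most $16a_0v$. The interval principle gives the first assertion.

The next lemma says that near a peak, $G$ can change rapidly in at most $k-2$ directions, in any coordinates that make it nearly linear.

**LEMMA 8.** *Let $x\in S(a_0)$. Let $\Psi$ map the unit ball of a Euclidean space continuously into $B(y,h)$, with $\Psi(0)=x$, and suppose that for some linear map $H$,*

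$$|G(\Psi(t))-G(x)-G'(x)Ht|\le v|t|^2 .$$

*Then at most $k-2$ singular values of $G'(x)H$ exceed $Cv$, where $C=C(k,N)$.*

PROOF. Otherwise there is a sequence of examples in which the $(k-1)$st singular value, divided by $v$, tends to infinity. Restrict to the first $k-1$ singular directions, and change variables linearly so that $G'(x)H/v$ is an isometry on $\mathbb R^{k-1}$. The domains now exhaust $\mathbb R^{k-1}$, and the error is $o(v)$ locally uniformly. Passing to a subsequence,

$$\varphi_\alpha\circ\Psi/U_\alpha\to F_\alpha$$

locally uniformly, where the $F_\alpha$ are affine and their gradients span $\mathbb R^{k-1}$.

Write $i\sim j$ if $(f_i-f_j)\circ\Psi=o(v)$ locally uniformly. If $F_{ij}\equiv0$, then $U_{ij}=O(v)$ by (8). Hence $i\sim j$ if and only if $F_{ij}\equiv0$. The zero sets of the nonconstant $F_\alpha$ form a hyperplane arrangement $\mathcal H$. Let $\mathcal H_1$ and $\mathcal H_2$ be the subarrangements given by pairs of pieces of $g_1$ and of $g_2$ respectively.

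As in Lemma 3, the $k$ affine functions $f_i(x)+f_i'(x)Ht$, $i\le k$, agree at some unit vector of $\mathbb R^k$ after homogenization. In the limit, either all hyperplanes of $\mathcal H_1$ pass through one point or all are parallel to one line. So every open cell of $\mathcal H_1$ is unbounded, and so is every facet if $k\ge3$. The same holds for $\mathcal H_2$.

On a compact convex subset of a cell of $\mathcal H_1$, inequivalent pieces of $g_1$ eventually never coincide. By continuity, $g_1\circ\Psi$ uses only one equivalence class there. Along a subsequence, each cell of $\mathcal H_1$ thus has a label $i$ such that $(g_1-f_i)\circ\Psi=o(v)$ on it. Label the cells of $\mathcal H_2$ in the same way. Each cell of $\mathcal H$ inherits two labels, $i\le k<j$.

*On an unbounded cell of $\mathcal H$ the labels are equivalent.* If they were not, we would have $\liminf|D\circ\Psi|/v\ge|F_{ij}|>0$ on the cell, because $U_{ij}\ge v$. Let $M_0$ be the number of $\alpha$ with $F_\alpha\equiv0$. Then (7) yields

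$$|F_{ij}|^{N+M_0}\prod_{F_\alpha\not\equiv0}|F_\alpha|\le C$$

on the cell. But along a ray in the cell, every factor is positive and nondecreasing and at least one tends to infinity.

*The label of $g_1$ changes class only across hyperplanes of $\mathcal H_2$.* First let $k\ge3$, and take a facet of $\mathcal H_1$ not contained in a hyperplane of $\mathcal H_2$. A distant generic point of the facet borders two unbounded cells of $\mathcal H$ that lie in one cell of $\mathcal H_2$. Both labels of $g_1$ are therefore equivalent to the same label of $g_2$.

If $k=2$ and the label of $g_1$ changes class, then $1\not\sim2$. The two unbounded cells show that $1,2$ are equivalent to $3,4$ in some order. Hence $\varphi_{12}\circ\Psi=\pm\varphi_{34}\circ\Psi+o(v)$, so $U_{12}\asymp U_{34}$ by (8), and $\mathcal H_1=\mathcal H_2$.

Every cell of $\mathcal H_2$ contains an unbounded cell of $\mathcal H$. The two claims therefore show that the labels are equivalent on every cell, so $D\circ\Psi=o(v)$ off the hyperplanes. On the other hand, (8) eventually gives $|D(\Psi(t))|\ge v/2$ for all $|t|\le a_0/2$. This is a contradiction. ∎

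**LEMMA 9.** *Let the peaks with $v\le|D|<2v$ meet $\phi h^{-d}$ cubes of mesh $h=v^{1/s}$. For every $\epsilon>0$ and all sufficiently small $v$,*

$$\delta^2\ge ch^\epsilon v^2h^d\phi^{s-1}. \tag{9a}$$

*If $s>2$ and $k\le d+1$, then also*

$$\delta^2\ge ch^\epsilon v^{2+J/2}h^d\phi^{s/2-1}. \tag{9b}$$

PROOF. Let $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ be the singular values of $G'(x)$, padded with zeros if necessary. For a peak $y$, choose $\beta_i\in\{\sqrt v,2\sqrt v,4\sqrt v,\dots\}$ with $\beta_i\le\sqrt v+\sigma_i(y)<2\beta_i$. There are at most $(C\log(1/v))^{M+d}$ choices of all the $U_\alpha$ and $\beta_i$. At the cost of this factor in $\phi$, we keep a set $E$ of peaks with the same choices, and hence the same $G$.

By (8) and Lemma 2, compact subsets of $S(a_0)$ have measure at most $C\delta^2/v^2$. We obtain a lower bound from Lemma 7, with $K=CR^{2d}$, at the peak supplied by Lemma 6. The powers of $R$ lost in doing so depend only on $s$ and $d$. They are absorbed in $h^\epsilon$ by taking $T$ large.

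For a cube $Q$ of mesh $\ell$, let $P$ be the Taylor polynomial of $G$ at $x_Q$, of degree $\lceil s\rceil-1$. On the concentric cube $3Q$, derivatives of $G-P$ of order $q<s$ are $O(\ell^{s-q})$. Below, $\theta$ is a sufficiently small constant.

*Proof of (9a).* Let $X_Q$ consist of the points

$$\big((x-x_Q)/\ell,\ P(x)/\ell^s\big),\qquad x\in3Q,$$

of norm at most a large constant. Take $y,\ell_1,\dots,\ell_d$ from Lemma 6. Suppose $\ell=\ell_m<1$. Every $x\in S(a_0)$ gives a point of the corresponding $X_Q$, since $|G(x)|\le Cv\le C\ell^s$. The patch $\xi\mapsto x(\xi)$ centered there satisfies

$$|x(\xi)-x|\le C\ell|\xi|,\qquad |G(x(\xi))-G(x)|\le C\ell^s|\xi| .$$

Restricting to $|\xi|\le\theta v/\ell^s$ and rescaling gives an $m$-disc of radius $W_m=h(h/\ell_m)^{s-1}$. Along it, $x$ moves by at most $a_0h/d$ and $G$ by at most $a_0v/d$. If $\ell_m=1$, a flat disc has the same properties. Apply Lemma 7 with $A_m=S(ma_0/d)$, and then (6).

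*Proof of (9b).* Now $J=k-2<d$. Let $X_Q$ consist of the points

$$\left(\frac{x-x_Q}{\ell},\ \frac{P(x)}{\ell^s},\ \frac{Z}{\ell^{s-1}},\ e_1,\dots,e_d,\ \frac{Ae_1}{\beta_1},\dots,\frac{Ae_d}{\beta_d}\right)$$

of norm at most a large constant. Here $x\in3Q$, $Z$ is an $M\times d$ matrix and $A=P'(x)+Z$. The $e_i$ are orthonormal, and the $Ae_i$ are mutually orthogonal with nonincreasing lengths. Thus the $|Ae_i|$ are the singular values of $A$. The complexity of $X_Q$ is bounded, since $P$, $\ell$ and the $\beta_i$ only supply coefficients.

Take $y,\ell_1,\dots,\ell_d$ from Lemma 6. Let $S'(a)$ be the part of $S(a)$ where $|\sigma_i(x)-\sigma_i(y)|\le a\beta_i$ for all $i$. Call a disc *admissible* if, measured from its center, $x$ moves by at most $a_0h/d$, $G$ by at most $a_0v/d$, and each $\sigma_i$ by at most $a_0\beta_i/d$. Put

$$w_m=h(h/\ell_m)^{s/2-1}\in[\sqrt v,h],\qquad j_m=\#\{i\le J:\beta_i\ge\sqrt v/w_m\}.$$

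We claim that every $x\in S'(a_0)$ is the center of the following admissible discs:

1. a $(d-i)$-disc of radius $v/\beta_{i+1}$ for each $0\le i<J$, and a $(d-J)$-disc of radius $\sqrt v$;
2. an $(m+j_m-J)$-disc of radius $w_m$, whenever $\ell_m<1$ and this dimension is positive.

For the first kind, take the flat ball of radius $\theta v/\beta_{i+1}\le\theta\sqrt v$ in the span of the last $d-i$ right singular vectors of $G'(x)$, for $0\le i\le J$. It is admissible because $\sigma_{i+1}(x)\le3\beta_{i+1}$ and $G''$ is bounded. Lemma 8 with $\Psi(t)=y+c\sqrt v\,t$ gives $\beta_{J+1}\le C\sqrt v$, which settles the case $i=J$.

For the second kind, write $\ell=\ell_m$, $j=j_m$ and $\zeta=w_m/\ell=(v/\ell^s)^{1/2}\le1/R$. Lift $x$ to $X_Q$ by taking $Z=(G-P)'(x)$, so that $A=G'(x)$. Let $x(\xi)$, $A(\xi)$ and $e_i(\xi)$ be given by an $m$-patch centered at this lift. Then $G(x(\xi))/\ell^s$ has bounded first and second derivatives, $e_i(\xi)$ and $A(\xi)e_i(\xi)/\beta_i$ have bounded first derivatives, and

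$$|G'(x(\xi))-A(\xi)|\le C\ell^{s-1}|\xi| . \tag{10}$$

For $t=(\xi,b)$ in the unit ball of $\mathbb R^m\times\mathbb R^j$, set

$$\Psi(t)=x(\xi)+\sum_{i\le j}b_i\,\frac{\ell^s}{\beta_i}\,e_i(\xi).$$

For $i\le j$ we have $\beta_i\ge\ell^{s/2-1}$. So the sum has size $O(\ell^{s/2+1}|b|)$ and Lipschitz constant $O(\ell^{s/2+1})$. By (10),

$$G'(x(\xi))e_i(\xi)/\beta_i=G'(x)e_i(0)/\beta_i+O(|\xi|),\qquad i\le j.$$

Expanding $G$ about $x(\xi)$ therefore gives

$$G(\Psi(t))=G(x)+\ell^s\Lambda t+O(\ell^s|t|^2),\qquad \Lambda=\ell^{-s}G'(x)\Psi'(0), \tag{11}$$

with $\|\Lambda\|\le C$. The last $j$ columns of $\Lambda$ are orthogonal. Their lengths $\sigma_i(x)/\beta_i$ are at least $1/2$, since $\beta_i\ge\sqrt v/h$ and $h$ is small.

Apply Lemma 8 to $t\mapsto\Psi(c\zeta t)$. It provides a subspace $V$ of dimension $m+j-J$ on which $|\Lambda t|\le C\zeta|t|$. On $V$,

$$|b|/2\le|\Lambda(0,b)|\le C|\xi|+C\zeta|t|,$$

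so $|t|\le C|\xi|$ for small $h$. Since $s>2$, we have $\ell^{s/2}\le R^{-ds}=o(R^{-2d})$. Consequently

$$cR^{-2d}\ell|t-t'|\le|\Psi(t)-\Psi(t')|\le C\ell|t-t'|,\qquad t,t'\in V.$$

The restriction of $\Psi$ to $\{t\in V:|t|\le\theta\zeta\}$ thus rescales to a disc of radius $w_m$. Along it, $x$ moves by $O(\theta h)$, and $G$ moves by $O(\theta v)$ because of (11). By (10) and the bound on $G''$, $|G'(\Psi(t))-A(\xi)|\le C\theta\sqrt v$. The $i$th singular value of $A(\xi)$ moves by $O(\theta\beta_i)$, and $\beta_i\ge\sqrt v$. So the disc is admissible, and the claim is proved.

Let $W_m\le h$ be the largest radius among the listed discs of dimension at least $m$. It does not depend on $x$. Put $\nu(w)=\#\{m:W_m<w\}$. For $w\le\sqrt v$, discs of the first kind give

$$\nu(w)\le\#\{i\le J:\beta_i>v/w\}.$$

For $\sqrt v<w\le h$, use the disc of the second kind for the largest $m$ with $w_m\ge w$. This gives

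$$\nu(w)\le\#\{m:w_m<w\}+\#\{i\le J:\beta_i<\sqrt v/w\},$$

a bound that is trivial if there is no such disc. As $\sqrt v\le\beta_i\le C$, both cases imply

$$\nu(w)\le\#\{m:w_m<w\}+\#\{i\le J:v/\beta_i<w\le C\sqrt v/\beta_i\}.$$

Integrating against $dw/w$ over $(0,h]$ yields $\prod W_m\ge cv^{J/2}\prod w_m$. Apply Lemma 7 with $A_m=S'(ma_0/d)$, and then (6), to obtain (9b). ∎

**LEMMA 10.** *The lower bounds in Theorems 2 and 3 hold.*

PROOF. Put the origin at the center of $\Omega$. Let $j\le J$ in (3), and set $\mu=j+i/2$ and $h=v^{1/s}$. Translate a small constant multiple of (3) in the variables $x'''$. This gives functions $b_a$, of order $h^{-m}$ in number, with disjoint supports in $\Omega$. Each support has measure of order $v^\mu h^m$. Moreover $b_a\le Cv$, and $b_a\ge cv$ on a fixed fraction of its support.

Every sum $\sum\omega_ab_a$ with $\omega_a\in\{0,1\}$ is obtained from (3) by replacing the bump with a sum of bumps. It is therefore the positive part of a minimum of $j+1$ smooth functions. After these are cut off outside $I$, they are pieces, so the sum belongs to $\mathcal G_k$.

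Choose $v$ so that $nv^{2+\mu+m/s}$ is a small constant. Changing one $\omega_a$ then gives a small Kullback–Leibler divergence. By Assouad's lemma (Tsybakov, 2009), the maximal $L_1$ risk on the union $B$ of the supports is at least $cv|B|$. Since $|B|\asymp v^\mu$, Hölder's inequality gives an $L_p$ risk of at least $cv^{1+\mu/p}$. The choices

$$(j,i,m)=(0,0,d),\quad(J,0,d-J),\quad(J,d-J,0)$$

give the three terms of (4) when $s\ge2$. When $s<2$, the third term of (4) is no smaller than the second and is not needed.

For the uniform norm, take the third choice if $s\ge2$ and the second otherwise. One $b_a$ then has support of measure of order $v^\lambda$, and $\Omega$ holds at least $ch^{-d}$ disjoint translates of it. Fano's inequality with $nv^{2+\lambda}=c\log n$ gives a risk of at least $cv$.

For the gradient, repeat the Assouad argument with $\nabla b_a$. The mean of $|\nabla b_a|$ over its support is at least $cv/h$ for the choice $(0,0,d)$. It is at least $c$ for the choice $(1,0,d-1)$, which is allowed when $k\ge3$. The resulting bounds, $cv/h$ and $cv^{1/p}$, give the two terms of $r'(p)$. ∎

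PROOF OF THEOREM 1. The uniform bound is Lemma 4. For the other bound we may assume that $\delta$ is small. Since $r$ is constant on $[1,p_1]$, we may also assume $p\ge p_1>2+d/s$. Put $\epsilon=M/(N+M)$, which is as small as we wish when $N$ is large. Then

$$|D|\le\Phi^{1/(N+M)}\le2|D|^{1-\epsilon}. \tag{12}$$

We find peaks by a doubling argument, as in Poláčik, Quittner and Souplet (2007). Start at $x_0\in\Omega$ with $D(x_0)\ne0$. If $x_i$ is not a peak, choose $x_{i+1}\in B(x_i,|D(x_i)|^{1/s})$ with $\Phi(x_{i+1})>2\Phi(x_i)$. By (12) and geometric summation,

$$|x_{i+1}-x_0|\le C\Phi(x_i)^{1/(s(N+M))}\le C|D(x_i)|^{(1-\epsilon)/s}.$$

Lemma 4 and induction show that the sequence stays in $\Omega'$. As $\Phi$ is bounded, it ends at a peak $y$, and

$$|D(x_0)|\le2|D(y)|^{1-\epsilon},\qquad |x_0-y|\le C|D(y)|^{(1-\epsilon)/s}.$$

Group the points $x_0$ by the dyadic $v$ with $v\le|D(y)|<2v$. Those with $v\le\delta$ satisfy $|D(x_0)|\le C\delta^{1-\epsilon}$, which suffices because $2r(p)<1$. There are $O(\log(1/\delta))$ other groups. For these, let $\lesssim$ denote inequality up to a factor $C\delta^{-C'\epsilon}$, with $C'$ independent of $\epsilon$.

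Fix such a $v$, put $h=v^{1/s}$, and write the number of cubes in Lemma 9 as $\phi h^{-d}\asymp h^{-m}$, with $m\in[0,d]$ real. The group is covered by $Ch^{-m}$ balls of radius $\bar v^{1/s}$, where $\bar v=Cv^{1-\epsilon}$, and $|D|\le\bar v$ on the group. By Lemma 2, each ball contributes to $\int|D|^p$ at most

$$C\sum_{u\le\bar v,\ u\text{ dyadic}}u^p(\bar v/u)^{d/s}\delta^2/u^2\le C\delta^2\bar v^{\,p-2}.$$

The whole group therefore contributes $\lesssim\delta^2v^{p-2-m/s}$.

Let $j=\min(d-m,J)$, $i=d-m-j$ and $\mu=j+i/\min(s,2)$. Then

$$v^{2+\mu+m/s}\lesssim\delta^2 .$$

This is (9a) if $i=0$. It is (9b) if $i>0$ and $s>2$. If $i>0$ and $s\le2$, then $\mu+m/s=\lambda$ and it is Lemma 4. Since $p-2-m/s>0$, the contribution of the group is $\lesssim\delta^{2pr_m}$, where

$$r_m=\frac{1+\mu/p}{2+\mu+m/s}.$$

On each of $[0,d-J]$ and $[d-J,d]$, $r_m$ is a ratio of affine functions of $m$, and so is monotone. Its values at $m=d$, $d-J$ and $0$ are the three terms of (4). Hence $r_m\ge r(p)$. Sum over the groups and take $\epsilon$ small. ∎

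PROOF OF THEOREM 3. By Lemma 10, only the upper bound remains. Let $D=\hat g-g$, and let $\varphi$ be the restriction of a difference of two pieces to a unit segment parallel to an axis. For $0<b\le C$, cut the segment into $O(b^{-1/(s-1)})$ intervals on which $\varphi'$ is within $b/4$ of a polynomial of bounded degree. In each interval, $\{|\varphi'|\ge b\}$ is covered by boundedly many subintervals on which $|\varphi'|\ge b/2$. Hence, for $u>0$,

$$|\{|\varphi|\le u,\ |\varphi'|\ge b\}|\le Cub^{-s/(s-1)}.$$

Almost everywhere, $D$ and $\nabla D$ agree with the value and gradient of one difference of pieces. Fubini's theorem and Markov's inequality, with $q=p_1$, now give

$$|\{x\in\Omega:|\nabla D|\ge b\}|\le\inf_{u>0}\big\{Cub^{-s/(s-1)}+u^{-q}\|D\|_q^q\big\}\le C\|D\|_q^{q/(q+1)}b^{-p^*},$$

where $p^*=sq/\{(s-1)(q+1)\}$. Since $\nabla D$ is bounded,

$$\|\nabla D\|_p^p\le C\|D\|_q^{q/(q+1)},\qquad p>p^*.$$

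Now $r(q)=s/(2s+d)$ and $q/(q+1)=(2s+d)/(3s+d-1)$. Theorem 2 and Jensen's inequality therefore give the exponent $s/\{p(3s+d-1)\}$, up to $\epsilon$, for $p>p^*$. At $p=p^*$ this expression equals $(s-1)/(2s+d)$. For $1\le p\le p^*$, apply the bound at an index slightly larger than $p^*$ and use Hölder's inequality. ∎

### REFERENCES

ANTHONY, M. and SHAWE-TAYLOR, J. (1993), "A result of Vapnik with applications," *Discrete Appl. Math.* **47**, 207–217.

BINYAMINI, G. and NOVIKOV, D. (2021), "The Yomdin–Gromov algebraic lemma revisited," *Arnold Math. J.* **7**, 419–430.

CHENG, M.-Y. and RAIMONDO, M. (2008), "Kernel methods for optimal change-points estimation in derivatives," *J. Comput. Graph. Statist.* **17**, 56–75.

EUBANK, R. L. and SPECKMAN, P. L. (1994), "Nonparametric estimation of functions with jump discontinuities," in *Change-point Problems*, IMS Lecture Notes–Monograph Series **23**, 130–144.

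GOLDENSHLUGER, A., TSYBAKOV, A. and ZEEVI, A. (2006), "Optimal change-point estimation from indirect observations," *Ann. Statist.* **34**, 350–372.

IMAIZUMI, M. and FUKUMIZU, K. (2019), "Deep neural networks learn non-smooth functions effectively," *Proc. AISTATS*, PMLR **89**, 869–878.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993), *Minimax Theory of Image Reconstruction*, Springer: New York.

LAUER, F. (2017), "Error bounds for piecewise smooth and switching regression," arXiv:1707.07938.

LEVIN, D. (2024), "Constructing approximations to bivariate piecewise-smooth functions," arXiv:2405.06462.

LIU, H., CHENG, J. and LIAO, W. (2024), "Deep neural networks are adaptive to function regularity and data distribution in approximation and estimation," arXiv:2406.05320.

MÜLLER, H.-G. (1992), "Change-points in nonparametric regression analysis," *Ann. Statist.* **20**, 737–761.

NEMIROVSKI, A. (2000), "Topics in non-parametric statistics," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics **1738**, Springer: Berlin.

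POLÁČIK, P., QUITTNER, P. and SOUPLET, P. (2007), "Singularity and decay estimates in superlinear problems via Liouville-type theorems, I," *Duke Math. J.* **139**, 555–579.

SCHOLTES, S. (2012), *Introduction to Piecewise Differentiable Equations*, Springer: New York.

SHEN, Y., HAN, Q. and HAN, F. (2022), "On a phase transition in general order spline regression," *IEEE Trans. Inform. Theory* **68**, 4043–4069.

STONE, C. J. (1982), "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.* **10**, 1040–1053.

TSYBAKOV, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer: New York.

VAN DEN DRIES, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press: Cambridge.

YOMDIN, Y. and COMTE, G. (2004), *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics **1834**, Springer: Berlin.
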